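Claude

*Autonomous unpublished manuscript*

*Article*

# Freezing, Entry Pacing and Shopping Rate in a Lattice Model of Social Distancing

**Abstract:** A store under a distancing rule is expected to reach a Little's Law equilibrium when intake is low, and to freeze only when it is high. We show that in a broad class of microscopic models this equilibrium is temporary. Shoppers occupy distinct lattice sites and work through lists of bounded length in a finite, 2-connected sales area, which contains the exit and is surrounded by an unbounded hall. Their rates may depend on the entire past, provided they are bounded above and below and, in the hall, uniformly biased towards the sales area. Without a capacity limit, for every mean entry interval $\Delta$, the sales area almost surely fills and freezes for ever. For a fixed layout and $\Delta\to\infty$, the total number of purchases is, with high probability, $\exp(\Theta(\log^3\Delta))$ under Poisson entry and $\exp(\Theta(\Delta))$ under evenly paced entry. For the floor-field rule with bias $\beta$ and Poisson entry, a busy period is endless with probability $\exp(-(\frac{2}{3\beta^2}+o(1))\log^3\Delta)$. With a capacity limit $N\to\infty$ and fixed $\Delta$, the long-run shopping rate is $\exp(-\Theta(\sqrt N))$. The main tool is a packing theorem for biased exclusion processes that needs neither reversibility nor monotonicity.

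## 1. Introduction

Distancing rules left store managers with two instruments: a ceiling on the number of customers, and the spacing of their entrances. Zhong and Sankoff [15] asked what these instruments do to the volume of shopping. In their deterministic model, each customer is slowed in proportion to the number of others present. There is then a critical entry interval, above which the store settles into a Little's Law equilibrium. Their simulations of individual shoppers also display freezing, and they expressed the belief that more refined or more varied behaviour would do little to postpone it.

Three questions follow. Does the equilibrium survive when shoppers move randomly and obstruct each other? If not, how long does it last, and how much does this depend on their behaviour? And what is the long-run shopping rate at a given capacity?

We answer these questions for lattice models in which all destinations lie in a finite sales area inside an unbounded hall. We assume only that rates are bounded above and below and that shoppers in the hall tend to move towards the sales area. Every step can be undone, so no finite group of shoppers is ever deadlocked. Nevertheless, without a capacity limit the store freezes permanently at every positive intake rate. For a fixed layout and a long mean entry interval $\Delta$, the logarithm of the number of purchases has order $\log^3\Delta$ if entrances are random and order $\Delta$ if they are evenly spaced. Behaviour within the class affects only the constants. At a fixed intake rate, a large capacity $N$ gives a shopping rate that is exponentially small in $\sqrt N$.

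The mechanism is that $m$ waiting shoppers pack solidly around the sales area to a depth of order $\sqrt m$. A full sales area cannot move until a vacancy crosses this layer, and if shoppers keep arriving, no vacancy need ever cross. The main work is to prove the packing statement when no invariant measure or monotonicity is available.

Jamming of lattice pedestrians has been studied largely by simulation (e.g., Muramatsu, Irie and Nagatani [14]). Our concrete example is a continuous-time version of the static floor field of Burstedde et al [4] and Kirchner and Schadschneider [12]. Angel, Holroyd and Martin [2] proved permanent jamming in a deterministic traffic model at high density. Exponentially small currents through dense domains are the mechanism of phase separation in Evans et al [7]. The closest precedent for our first theorem is in communication networks. Kelly [10] showed that the ALOHA protocol transmits only finitely many packets at any arrival rate (see also Kelly and MacPhee [11], Aldous [1]). There the decay of service with backlog is an explicit formula, whereas here it must be derived from spatial motion. Our proofs borrow the iteration scheme of De Giorgi [5], the drift method of Hajek [8], the path method as in Diaconis and Stroock [6], and the basic coupling of exclusion processes (Liggett [13]).

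## 2. The model and the loss of equilibrium

### 2.1. The model

Distancing is represented by exclusion: shoppers stand on distinct sites of $\mathbb Z^2$.

Let $R$ be a finite rectangle of sites. Some interior sites may be taken up by display cases. The rest form the *sales area* $Q$, which we assume is 2-connected, i.e., it stays connected when any one site is deleted. The shopping points and the exit are distinct sites of $Q$, interior to $R$. The *hall* is $H=\mathbb Z^2\setminus R$, and the floor is $Q\cup H$.

Let $h(x)$ and $\rho(x)$ be the $\ell^1$ and Euclidean distances from $x$ to $R$. A step is *inward* if it lowers $h$ and *outward* if it raises $h$. It then changes $\rho$ in the same direction. Other steps leave $\rho$ unchanged.

Each shopper has a list of between $1$ and $L$ shopping points, with consecutive points distinct. Her *stops* are these points, in order, followed by the exit. Completing a stop means making a purchase or, at the exit, leaving the store. She is *unfinished* until her last purchase. A *move* is a step or a completion. For fixed $0<\varepsilon\le q<p\le1$, we assume:

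**(A1)** Each step to a vacant neighbouring floor site has rate in $[\varepsilon,1]$. A shopper standing on her current stop completes it at a rate in $[\varepsilon,1]$.

**(A2)** Inward steps have rate at least $p$, and outward steps have rate at most $q$.

Otherwise the rates and lists may depend arbitrarily on the past trajectory and on independent random traits of the shoppers. The process is constructed by thinning Poisson clocks that are independent of the arrival times.

The *line* is a straight half-line $z_1,z_2,\dots$ in $H$ with $h(z_j)=\rho(z_j)=j$. A newcomer takes its first vacant site. The store starts empty, and the first shopper arrives at time $0$. Under *paced entry* all later gaps equal $\Delta$. Under *Poisson entry* they are independent exponential variables of mean $\Delta$. Shoppers in the hall count as being in the store. A *busy period* lasts from an arrival at the empty store until it is next empty.

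Under the *floor-field rule* with bias $\beta>0$, lists are independent and identically distributed, and completions have a fixed rate. A step has rate $1$ if it lowers the walking distance $d$ to the current stop, and rate $e^{-\beta}$ otherwise. If $x'$ is the site of $R$ nearest to $x\in H$, then $d(x,y)=h(x)+d(x',y)$ for $y\in Q$. So (A2) holds with $p=1$ and $q=e^{-\beta}$.

### 2.2. The frozen phase

Let $\mathcal N$ be the total number of purchases ever made. Positive constants $c,C$ may change from line to line. They depend only on the layout and on $L,\varepsilon,p,q$, and, for the floor-field rule, on the law of the lists. The first three theorems concern a store with no capacity limit.

**Theorem 1.** *Assume (A1) and (A2). For every $\Delta>0$, under paced or Poisson entry, $\mathbb E\mathcal N<\infty$. Almost surely there is a time after which $Q$ is full and nobody in it takes another step or leaves.*

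**Theorem 2.** *Assume (A1) and (A2), and fix the layout. With probability tending to $1$ as $\Delta\to\infty$,*

$$c\log^3\Delta\le\log\mathcal N\le C\log^3\Delta\quad\text{under Poisson entry},$$

$$c\Delta\le\log\mathcal N\le C\Delta\quad\text{under paced entry}.$$

**Theorem 3.** *For a fixed layout, the floor-field rule and Poisson entry, let $\pi(\Delta)$ be the probability that a busy period never ends. As $\Delta\to\infty$,*

$$\log\pi(\Delta)=-\frac{2}{3\beta^2}\log^3\Delta+O(\log^2\Delta\,\log\log\Delta).$$

The number of busy periods is thus geometric with mean $1/\pi(\Delta)$. The leading constant does not depend on the layout or the lists.

**Theorem 4.** *Assume (A1) and (A2), and fix the layout and $\Delta$, with paced or Poisson entry. Turn away arrivals who find $N$ shoppers present, and let $\mathcal N_t$ count the purchases up to time $t$. For all sufficiently large $N$,*

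$$e^{-C\sqrt N}\le\liminf_{t\to\infty}\frac{\mathbb E\mathcal N_t}{t}\le\limsup_{t\to\infty}\frac{\mathbb E\mathcal N_t}{t}\le e^{-c\sqrt N}.$$

### 2.3. Steering

By (A1), whatever the past, no move touches a given set of $n$ sites during a time $t$ with probability at least $e^{-Cnt}$. Likewise, any feasible sequence of boundedly many moves in that set occurs within unit time, with no other move touching the set, with probability at least $e^{-Cn}$. We call the use of these bounds *steering*.

Call $Q$ *open* if it contains both a shopper and a vacancy. By 2-connectedness, the vacancy can be slid around any chosen shopper to any neighbouring site of $Q$. She can therefore be brought anywhere in $Q$ by boundedly many steps. In particular,

$$\text{if $Q$ is open, someone leaves within unit time with probability at least } c. \tag{1}$$

Call $Q$ *locked* if it is full and an unfinished shopper stands on the exit. It remains locked until someone steps out into the hall.

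## 3. The crowd around the sales area

A *crowd* is a finite exclusion process $\eta_t$, on $H$ or on the whole floor, whose step rates depend on the past and satisfy (A1) and (A2). For a function $X$ of the configuration, let $\mathcal LX$ be the sum, over possible steps, of the rate times the change in $X$. Let $\mathcal VX$ be the same sum with absolute changes. We write $\nabla^2\varphi(x)=\sum_{y\sim x}(\varphi(y)-\varphi(x))$, with neighbours taken in the graph on which the crowd lives.

### 3.1. A drift inequality

An edge is *mixed* if exactly one of its ends is occupied. For $x\in H$, let $x^+$ be its outward neighbour in a coordinate direction in which $x$ is farthest from $R$. Then $\rho(x^+)-\rho(x)\ge1/\sqrt2$, and the edges $e_x=\{x,x^+\}$ are distinct. Call $x$ *exposed* if $x$ or $x^+$ lies on a mixed edge.

Let $\varphi$ be a non-increasing function of $\rho$, and put $w(x)=\varphi(x)-\varphi(x^+)$. With $\nu=(p+q)/2$, $\delta=(p-q)/2$ and $\kappa=\delta/100$, define

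$$\Gamma=\sum_{e_x\text{ mixed}}w(x),\qquad U=\sum_{x\in\eta}\varphi(x)+\kappa\Gamma,$$

$$I_1=\sum_{\{x,y\}\text{ mixed}}|\varphi(x)-\varphi(y)|,\qquad I_2=\sum_{x\text{ exposed}}w(x),\qquad I=I_1+I_2.$$

The correction $\Gamma$ lets us exploit mixed edges along which there is no bias.

**Theorem 5.** *For every crowd,*

$$\mathcal LU\ge\nu\sum_{x\in\eta}\nabla^2\varphi(x)+cI,\qquad \mathcal VU\le I.$$

**Proof.** Let $x\to y$ be outward, and write $\eta_x,\eta_y$ for the occupation indicators. This edge contributes to the drift of $\sum_\eta\varphi$ at least $\varphi(x)-\varphi(y)$ times

$$p\eta_y(1-\eta_x)-q\eta_x(1-\eta_y)=\nu(\eta_y-\eta_x)+\delta|\eta_y-\eta_x|.$$

Summing over edges gives $\nu\sum_\eta\nabla^2\varphi+\delta I_1$.

A mixed edge $e_x$ ceases to be mixed at rate at most $6$. If $x$ is exposed and $e_x$ is not mixed, a step across an adjacent mixed edge makes $e_x$ mixed, at rate at least $\varepsilon$. Since $\Gamma\le I_1$,

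$$\mathcal L\Gamma\ge\varepsilon(I_2-\Gamma)-6\Gamma\ge\varepsilon I_2-7I_1.$$

This proves the first inequality. The status of $e_x$ can change only when $x$ is exposed, so $\mathcal VU\le I_1+6\kappa I_2\le I$. □

We turn drift into probability by the following form of Hajek's argument [8].

**Theorem 6.** *Let $X$ be a function of a crowd of at most $m$ particles, changing by at most $J$ at each step. Suppose that before a stopping time $\sigma$,*

$$\mathcal LX\le-v-\alpha\mathcal VX\quad\text{whenever } X\ge b,$$

*where $v>0$ and $0<\alpha\le1$. Put $\theta=\alpha/J$ and $Y=e^{\theta(X-b)}$. Then before $\sigma$,*

$$\mathcal LY\le-\theta vY+7m+\theta v. \tag{2}$$

*If $t_1\ge\max(0,(X_0-b)/v)$, the probability that $X_t\ge b+a$ for some $t\in[t_1,T]$ with $t<\sigma$ is at most*

$$\Big(2+\frac{7m}{\theta v}+(7m+\theta v)T\Big)e^{-\theta a}. \tag{3}$$

**Proof.** For $X\ge b$, the bound $e^u\le1+u+u^2$ on $[-1,1]$ gives $\mathcal LY\le\theta Y(\mathcal LX+\alpha\mathcal VX)\le-\theta vY$. For $X<b$, each of at most $4m$ steps raises $Y$ by less than $e-1$. This proves (2).

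Hence $\mathbb E[Y_{t_1};t_1<\sigma]\le2+7m/(\theta v)$. Since $Y_t-(7m+\theta v)t$ is a supermartingale until $\sigma$, optional stopping gives (3). □

We also need a Sobolev inequality. If $g$ is a function on $H$ tending to zero at infinity, then

$$\Big(\sum_{x\in H}g(x)^2\Big)^{1/2}\le\sum_{\text{edges }\{x,y\}\text{ of }H}|g(x)-g(y)|. \tag{4}$$

Indeed, every $x\in H$ starts a horizontal and a vertical half-line in $H$. So $g(x)^2$ is at most the variation of $g$ in the row of $x$ times its variation in the column of $x$. Summing over $x$ gives (4).

### 3.2. Confinement

Take $\varphi=-\rho^2$, so that $\rho\le w\le3\rho$ and $\Gamma\le12\sum_\eta\rho^2$. From now on, $X$ denotes the *spread* $\sqrt{1-U}$ for this choice of $\varphi$. It depends only on $\eta\cap H$, and

$$\tfrac12\sum_{x\in\eta}\rho(x)^2\le X^2-1\le\sum_{x\in\eta}\rho(x)^2.$$

Adding a particle with $\rho\le m$ raises $X^2$ by at most $Cm^2$.

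**Theorem 7.** *There is a constant $\theta>0$ such that every crowd of at most $m$ particles satisfies*

$$\mathcal Le^{\theta X}\le-ce^{\theta X}+e^{Cm},\qquad \mathbb Ee^{\theta X_t}\le e^{\theta X_0-ct}+e^{Cm}. \tag{5}$$

*If the crowd starts empty and receives at most $m$ particles at fixed times, each with $\rho\le m$, then*

$$\mathbb Ee^{\theta X_t}\le e^{Cm^2}\quad\text{for all } t. \tag{6}$$

*Both statements allow particles to be removed in $Q$.*

**Proof.** Since $\nabla^2\rho^2\le5$, Theorem 5 gives $\mathcal L(X^2)\le5m-cI$. Applying (4) to $\rho\mathbf 1_\eta$ gives $(\sum_\eta\rho^2)^{1/2}\le4I+2m$. So when $X\ge Cm$ we have $I\ge X/8$ and $\mathcal L(X^2)\le-cI$.

By concavity, $\mathcal LX\le\mathcal L(X^2)/(2X)$, while $\mathcal VX\le I/X$. Thus $\mathcal LX\le-c-c\mathcal VX$ for $X\ge Cm$. A step changes $X^2$ by at most $CX$, and so changes $X$ by at most $C$. Now (2) gives (5). Each added particle multiplies $e^{\theta X}$ by at most $e^{Cm}$, which gives (6). Removals in $Q$ do not change $X$. □

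### 3.3. Packing

**Theorem 8.** *Consider a crowd of $m$ particles on $H$ with $X_0\le B$, and let $t\ge CB+m^3$. With probability at least $1-Ce^{-c\sqrt m}$, every site of $H$ with $\rho\le\max(1,c\sqrt m)$ is occupied throughout $[t,t+1]$.*

**Proof.** We may assume that $k=\sqrt m$ is large. We work in the window $[t-k^5,t+1]$ and establish a sequence of bounds, each valid from some time to the end of the window. Each follows from Theorem 6, with $\sigma$ the first failure of the preceding bound. The prefactor in (3) will always be polynomial in $k$.

*Step 1: positive density.* By (5), $X\le Cm$ at the start of the window, except with probability $e^{-m}$. By (3) and the drift bound in the proof of Theorem 7, $X\le Cm$ throughout the window, except with probability $e^{-cm}$. Then at least half the particles have $\rho\le r_0:=C_1k$, for a suitable constant $C_1$.

*Step 2: density close to one.* Put

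$$\varphi_r=\frac{e^{-\rho^2/r^2}}{\pi r^2},\qquad u_r=\sum_{x\in\eta}\varphi_r(x),$$

and let $U_r,I_r$ be the corresponding quantities in Theorem 5. We have $\sum_H\varphi_r=1+O(1/r)$ and $0\le U_r-u_r\le C/r$. A step changes $U_r$ by at most $Cr^{-3}$. Fix a small constant $\omega$, to be restricted further in Step 3, such that Step 1 gives $u_{r_0}\ge\omega$.

We claim that, for large $r$,

$$\omega/2\le u_r\le1-\omega/2\quad\Longrightarrow\quad I_r\ge c_\omega r^{-2}. \tag{7}$$

Indeed, a square of side $C_\omega r$ centred on $R$ then contains at least $c\omega r^2$ particles and at least $c\omega r^2$ vacancies. Declare a concentric square of side $c'\sqrt\omega\,r$ to be occupied, with $c'$ small. If a square grid is split into two classes of at least $n$ sites each, at least $\sqrt n$ edges join them (Bollobás and Leader [3]). Discarding the edges that touch the small square leaves at least $c\sqrt\omega\,r$ mixed edges. Their ends are exposed and have $w\ge c_\omega r^{-3}$. This proves (7).

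The planar Gaussian satisfies $r^2\nabla^2\varphi_r=2\,\partial\varphi_r/\partial\log r$. Hence, for $0<s\le1$,

$$\sum_{x\in H}\Big|r^2\nabla^2\varphi_r-\frac2s(\varphi_{re^s}-\varphi_r)\Big|\le C\Big(s+\frac1r\Big).$$

In the four quadrants of $H$ this is Taylor's theorem. The remaining sites lie in four strips of bounded width, where the terms are $O(r^{-2}e^{-c\rho^2/r^2})$ and sum to $O(1/r)$. Theorem 5 now gives, with a constant $c_1>0$,

$$r^2\mathcal LU_r\ge\frac{2\nu}{s}(u_{re^s}-u_r)-C\Big(s+\frac1r\Big)+2c_1r^2I_r. \tag{8}$$

Put $\gamma=c_1c_\omega/8$. Choose a constant $s$ so small that $\gamma s\le\nu\omega/10$ and the error term in (8) is at most $\gamma$ for large $r$. Let

$$r_j=r_0e^{-js},\qquad\sigma_j=\omega+j\gamma s.$$

Suppose $u_{r_{j-1}}\ge\sigma_{j-1}$, where $\sigma_{j-1}<1-\omega$, and suppose $U_{r_j}\le\sigma_j+2\gamma s$. If $u_{r_j}<\omega/2$, the first term on the right of (8) is at least $2\gamma$. Otherwise it is at least $-6\gamma$, and (7) gives $c_1r_j^2I_{r_j}\ge8\gamma$. In both cases,

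$$\mathcal LU_{r_j}\ge\gamma r_j^{-2}+c_1\mathcal VU_{r_j}.$$

Apply Theorem 6 to $-U_{r_j}$ with $a=\gamma s$. After a further time $Ck^2$, we have $u_{r_j}\ge\sigma_j$ for the rest of the window, except with probability $e^{-ck^3}$.

After boundedly many stages we reach a radius $r\ge ck$ with $u_r\ge1-\omega$. There are then at most $9\omega r^2$ vacancies with $\rho\le r$.

*Step 3: removing the vacancies.* Suppose there are at most $M$ vacancies with $\rho\le r'$, where $r/2\le r'\le r$ and $r\le M\le r^2$. Put $\ell=C_2\sqrt M$, with $C_2$ large, and suppose $\ell\le D\le r/8$. Take

$$\varphi=\ell\log\big(1+e^{(r'-D-\rho)/\ell}\big),\qquad g=-\frac{d\varphi}{d\rho}=\frac1{1+e^{(\rho-r'+D)/\ell}}.$$

Then $|dg/d\rho|\le g/\ell$, $cg\le w\le g$, and $\ell g\le\varphi\le4rg$. Convexity of $\rho$ gives $\nabla^2\rho\ge0$ on $H$, so Taylor's theorem gives $\nabla^2\varphi\le Cg/\ell$.

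Let $G$ be the sum of $g$ over the vacancies, and let

$$W=\sum_H\varphi-U=\sum_{\text{vacant}}\varphi-\kappa\Gamma.$$

Then $\frac12\sum_{\text{vacant}}\varphi\le W\le4rG\le Cr^3$, and $W$ has bounded jumps. Since $\sum_H\nabla^2\varphi=0$, Theorem 5 gives

$$\mathcal LW\le CG/\ell-cI. \tag{9}$$

Sites with $\rho>r'$ contribute at most $G_0=Cr^2e^{-D/\ell}$ to $G$. Apply Cauchy–Schwarz to the other vacancies, and then apply (4) to $g\mathbf 1_{\text{vacant}}$. This gives

$$G\le G_0+C\sqrt M\,(I+G/\ell).$$

The constants here do not depend on $C_2$. So for $C_2$ large, $G\ge4G_0$ implies $G\le C\sqrt M\,I$, and (9) becomes $\mathcal LW\le-cI$. Consequently, if

$$b\ge\max\big(r/40,\;Cr^3e^{-D/\ell}\big), \tag{10}$$

then $W\ge b$ implies $\mathcal LW\le-c/r-c\mathcal VW$.

By Theorem 6, after a further time $Cr^4$ we have $W\le2b$ for the rest of the window, except with probability $e^{-ck}$. Since $\varphi\ge D$ where $\rho\le r'-2D$, that region then holds at most $4b/D$ vacancies.

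We iterate, starting from $r'=r$, with

$$M_i=16^{-i}\,9\omega r^2,\qquad D_i=2^{-i}r/16,\qquad b_i=D_iM_{i+1}/4.$$

Here $D_i/\ell_i=2^i/(48C_2\sqrt\omega)$ and $b_i=32^{-i}\,9\omega r^3/1024$. For $\omega$ small enough, (10) therefore holds as long as $M_i\ge r$. The total loss of radius is at most $r/4$. After $O(\log r)$ stages, at most $r$ vacancies have $\rho\le3r/4$.

One last stage, with $r'=3r/4$, $M=r$, $D=r/8$ and $b=r/40$, has $4b/D<1$. It leaves no vacancy with $\rho\le r/2$. The total time used is $O(k^4\log k)<k^5$. □

## 4. The dynamics of freezing

### 4.1. Markers

To apply Theorem 8 to a changing population, place finitely many *markers* on distinct sites of $H$. Suppose $x$ is marked and its neighbour $y\in H$ is not. If $x$ holds a shopper and $y$ is vacant, the marker moves to $y$ exactly when the shopper does. Otherwise it moves on its own clock, at rate $p$ if the step is inward and $\varepsilon$ if it is not.

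The markers form a crowd on $H$ and do not affect the shoppers. Inspection of one edge shows that

$$\text{steps within $H$ never increase the number of marked vacancies, or of unmarked shoppers.} \tag{11}$$

In particular, markers placed on shoppers stay on occupied sites as long as nobody steps from $H$ into $Q$.

### 4.2. Staying locked

Condition on the arrival times, and suppose $Q$ is locked at time $t_0$. Let $\mathbb P'$ be the law of the process with steps out of $Q$ suppressed from then on. Put

$$f(t)=\mathbb P'(\text{some site of $H$ adjacent to $Q$ is vacant at time } t).$$

The suppressed steps have bounded total rate, and this rate is zero when there is no such vacancy. The probability that none occurs is $\mathbb E'\exp(-\int\text{rate})$. Jensen's inequality gives

$$\mathbb P(Q\text{ stays locked until }T)\ge\exp\Big(-C\int_{t_0}^Tf(t)\,dt\Big). \tag{12}$$

Let $t_1<t_2<\cdots$ be any selection of the arrival times from $t_0$ on. Just after $t_j$, either the newcomer is on one of $z_1,\dots,z_j$ or all of these sites are occupied. We can therefore add a $j$-th marker on an unmarked shopper among them. Stop after $m$ markers. By (6), their spread at time $t_m$ is at most $Cm^2$, except with probability $e^{-m}$. Theorem 8 gives

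$$f(t)\le Ce^{-c\sqrt m}\qquad\text{for all } t\ge t_m+Cm^3. \tag{13}$$

### 4.3. Approach to the frozen state

**Proof of Theorem 1 and of the upper bounds in Theorem 2.** Call the store *live* if $Q$ contains a vacancy and an unfinished shopper. Let $s_0$ be a stopping time at which it is live. Condition on the future arrival times, and select among them $s_1<s_2<\cdots$ with $s_j-s_{j-1}\ge1$. An *attempt* at $s_0$ is the following course of events.

i) During $[s_0,s_0+1]$, an unfinished shopper is steered to the exit.

ii) During $[s_j,s_j+1]$, for $1\le j\le|Q|$, if $Q$ is not yet full, a vacancy is slid next to $z_1$ without disturbing the exit, and the occupant of $z_1$ steps in. No other move touches $Q\cup\{z_1\}$ between $s_0$ and $s_{|Q|+1}$.

iii) From time $s_{|Q|+1}$, when $Q$ is locked, it stays locked for ever.

Stage ii) is feasible because $z_1$ is occupied after every arrival. Steering, (12) and (13) show that the attempt succeeds with probability at least

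$$\exp\Big(-C\sum_{j\ge1}(s_j-s_{j-1})e^{-c\sqrt j}\Big). \tag{14}$$

Under paced entry we can take $s_j-s_{j-1}\le1+\Delta$. The success probability is then at least $\pi_0=e^{-C(1+\Delta)}$.

Under Poisson entry, put $m_*=\lceil C\log^2(2+\Delta)\rceil$ with $C$ large. With probability at least $(1+\Delta)^{-m_*}$, each interval $s_0+[2j-1,2j]$ with $j\le m_*$ contains an arrival, which we select. Later arrivals can be selected with mean gaps at most $2+\Delta$. The sum in (14) then has bounded conditional mean. By Jensen's inequality, the success probability is at least $\pi_0=\exp(-C\log^3(2+\Delta))$.

Start an attempt whenever the store is live and no attempt is under way. Failure is visible at a finite stopping time, so the expected number of attempts is at most $1/\pi_0$.

Each purchase is preceded by the buyer's step onto that shopping point, just after which the store is live. Such a step starts an attempt, ends one, or is among its boundedly many prescribed steps. Hence $\mathbb E\mathcal N\le C/\pi_0$. Markov's inequality gives the upper bounds in Theorem 2.

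Finally, only finitely many shoppers leave. By (1) and the conditional Borel–Cantelli lemma, $Q$ is never open after some time. It is then always full or always empty. The second alternative has probability zero, since after each arrival the occupant of $z_1$ has a fixed positive chance of stepping in. □

## 5. The lifetime of the store

### 5.1. Clearing a crowd

For the floor-field rule we use the following version of the path method.

**Theorem 9.** *Consider a Markov chain on a countable set $\Omega$, with bounded total rates and nonzero rates at least $e^{-\beta}$, reversible for a finite measure $\mu=e^{-\beta\Phi}$. Let $A\subset\Omega$. Suppose each $\eta\notin A$ is joined to a state $\eta^*$ by a self-avoiding path of at most $K$ steps, on which $\Phi\le\Phi(\eta)+b$. Suppose no state lies on more than $K$ paths, and that either $\eta^*\in A$ or $\mu(\eta^*)\ge4K\mu(\eta)$. Then*

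$$\mathbb P_\eta(A\text{ is not hit by time }t)\le\sqrt{\mu(\Omega)/\mu(\eta)}\,\exp\Big(-\frac{t\,e^{-\beta(b+1)}}{4K^2}\Big).$$

**Proof.** Let $F\in L^2(\mu)$ vanish on $A$, and let $\mathcal E$ be the Dirichlet form. Bound $F(\eta)^2$ by $2F(\eta^*)^2$ plus $2K$ times the sum of the squared increments along the path. Summing against $\mu$ gives

$$\|F\|^2\le\tfrac12\|F\|^2+2K^2e^{\beta(b+1)}\mathcal E(F,F).$$

This bounds the $L^2$ norm of the semigroup killed on $A$ by the exponential in the statement. Apply that semigroup to the constant function $1$. □

**Theorem 10.** *Suppose the store is nonempty, its occupancy cannot exceed $m$, and $X\le B$, where $B\ge\max(m,2)$. With probability at least $c$, someone leaves within time $B^Ce^{\chi\sqrt m}$, for a constant $\chi$. For the floor-field rule with no arrivals, one may take $\chi=\beta/\sqrt2$.*

**Proof.** By (1), it is enough to make $Q$ open.

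If $Q$ is empty, put one marker on a shopper. By (5), after time $CB$ it is within bounded distance of $Q$ with probability at least $1/2$. Unless someone has already entered, we can steer the marker next to $Q$ and its shopper into $Q$.

If $Q$ is full, there is a vacancy with $h\le C\sqrt m$ on the side of $R$ opposite the line. Take an inward path from it to $Q$. The innermost vacancy on this path can be steered one step closer in unit time, with probability at least $c$. Repeating this trial $e^{C\sqrt m}$ times proves the general bound.

Under the floor-field rule, while $Q$ stays full, the shoppers in $H$ follow a reversible chain. Its energy $\Phi$ is the sum of their distances to their current stops, and $\log(\mu(\Omega)/\mu(\eta))\le B^C$. Let $A$ be the set of states with a vacancy adjacent to $Q$. From $A$, one steered step opens $Q$.

At least $2j^2$ sites of $H$ have $h\le j$. So a vacancy of least $h$ has $h\le\sqrt{m/2}+1$. Slide it inward to reach $A$, along a route fixed by its starting site. Each step raises $\Phi$ by one. Any intermediate state, together with the starting site, determines the initial state. Theorem 9 therefore applies with $K=Cm$ and $b=\sqrt{m/2}$. □

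### 5.2. Many busy periods come first

**Proof of the lower bounds in Theorem 2 and the upper bound in Theorem 3.** Consider Poisson entry, and put $\lambda=\log\Delta$ and $S=\lceil\lambda^4\rceil$. Number the arrivals from the start of a busy period. Let $n_i$ be the occupancy just after the $i$-th arrival, and $g_i$ the following gap.

Put $T_m=S^Ce^{\chi\sqrt m}$ with $C$ large. For $i,m\le S$, we claim that

$$\mathbb P(n_i=m,\ g_i>T_m,\text{ and the store does not empty in this gap})\le e^{-S}. \tag{15}$$

Condition on the arrival times, and divide the first $T_m$ time units of the gap into $CS$ equal rounds. By (6), $X\le CS^2$ at the start of every round, except with probability $e^{-2S}$. By Theorem 10, each such round that starts with a nonempty store produces a departure with conditional probability at least $c$. A binomial tail bound gives (15).

Thus, outside an event of probability $S^2e^{-S}$, an endless busy period has $g_i\le T_{n_i}$ for all $i\le S$.

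Let $m_1$ be the largest integer with $T_{m_1}\le\Delta$, so that $m_1=(\lambda/\chi)^2+O(\lambda\log\lambda)$. Each gap is independent of the past. The probability that $g_i\le T_{n_i}$ and $n_i\le m_1$ for all $i\le S$ is therefore at most $(1-e^{-1})^S$.

Otherwise, since $n_1=1$ and $n_{i+1}\le n_i+1$, there are indices $i_1<\dots<i_{m_1}\le S$ with $n_{i_m}=m$, and hence $g_{i_m}\le T_m$. This has probability at most

$$S^{m_1}\prod_{m\le m_1}\frac{T_m}{\Delta}=\exp\Big(-\sum_{m\le m_1}(\lambda-\chi\sqrt m)+O(\lambda^2\log\lambda)\Big)=\exp\Big(-\frac{\lambda^3}{3\chi^2}+O(\lambda^2\log\lambda)\Big).$$

The other two probabilities are much smaller. With $\chi=\beta/\sqrt2$, this is the upper bound in Theorem 3. In general, the bound holds for each busy period conditionally on the past, and each completed busy period contains a purchase. This gives $\log\mathcal N\ge c\lambda^3$ with probability tending to one.

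For paced entry, consider a lone shopper and put $Y=e^{\theta X}$. By (5), the mean of $Y$ contracts by a fixed factor over unit time when $Y$ exceeds a suitable constant. Below that constant, she leaves within unit time with probability at least $c$. So, for a large constant $K$, the mean of $(Y+K)\mathbf 1_{\{\text{she is present}\}}$ contracts by a fixed factor over every unit of time.

She is therefore still present at the next arrival with probability at most $Ce^{-c\Delta}$. A union bound over the first $e^{c\Delta/2}$ shoppers completes the proof of Theorem 2. □

### 5.3. The floor-field constant

The matching bound comes from a crowd with a single goal. Fix a shopping point $y$ that comes first on a list with positive probability. Put $V(x)=d(x,y)$, so that $V-h$ is bounded.

Shoppers confined to $H$ and heading for $y$ form an ordinary reversible exclusion process. It preserves inclusion of configurations under the basic coupling. For every real $\zeta$, the product measure $\mu_\zeta$ with occupation probabilities $1/(1+e^{\beta(V(x)-\zeta)})$ is invariant (Liggett [13], Chapter VIII).

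**Theorem 11.** *Start this process with $m$ particles and $X_0\le Cm^2$. There is a constant $C_3$ such that, at every time $t\ge m^{C_3}$, a site adjacent to $Q$ is vacant with probability at most $Cm^{C_3}e^{-\beta\sqrt{m/2}}$.*

**Proof.** We may assume $m$ is large. Put $k=\sqrt{m/2}$ and $s=C_4\log m$, with $C_4$ large. Let $A$ be the event that all sites of $H$ with $V\le k-2s$ are occupied. We apply Theorem 9 with $\Phi=\sum_\eta V$.

Given $\eta\notin A$, let $x$ be an occupied site of greatest $h$. Since $2j^2+O(j)$ sites have $h\le j$, we have $h(x)\ge k-C$.

If $h(x)\le3m$, choose a vacancy $z$ with $V(z)\le k-2s$. Join $x$ to $z$ by going around $R$ on the levels $h(x)$ and $h(x)+1$, and then going inward. If $h(x)>3m$, go inward from $x$ to a vacancy $z$ between $m$ and $2m$ steps away. In both cases the route can be fixed by its ends and has length at most $Cm$. Along it, $V$ never exceeds an earlier value by more than $C$, and $V(x)-V(z)\ge s$.

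Let $x=x_1,\dots,x_n$ be the occupied sites of the route, in order, and put $x_{n+1}=z$. Move the particle at $x_i$ to $x_{i+1}$, for $i=n,\dots,1$. The result is to replace $x$ by $z$, which lowers $\Phi$ by at least $s$. When the moving particle is at $u$, the change in $\Phi$ is

$$V(z)-V(x_{i+1})+V(u)-V(x_i)\le C.$$

The initial state is determined by the current one and the five sites $x,z,x_i,x_{i+1},u$, all within distance $Cm$ of a particle. So Theorem 9 applies with $b=C$ and $K=m^C$, once $C_4$ is large. Thus $A$ is hit within time $m^C$, except with probability $e^{-m}$.

Now take $\zeta=k-3s$. Under $\mu_\zeta$, some site with $V>k-2s$ is occupied with probability at most $Cke^{-\beta s}\le1/2$. Conditioned on the contrary event, $\mu_\zeta$ gives a law that is at most $2\mu_\zeta$ and is dominated by every state of $A$. By monotonicity and invariance, at any fixed time after a start in $A$, a site $x$ adjacent to $Q$ is vacant with probability at most $2e^{-\beta(\zeta-V(x))}\le m^Ce^{-\beta k}$. □

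**Proof of the lower bound in Theorem 3.** Put $m_2=\lceil C_5\lambda^2\rceil$, with $C_5$ large, and

$$D_m=\min\big(\Delta,\ \max(1,\ m^{-C_3}e^{\beta\sqrt{m/2}})\big).$$

Require the first $|Q|$ gaps to lie in $[1,2]$, and steer the first $|Q|$ shoppers into $Q$ with no purchases. This locks $Q$, with probability at least $\Delta^{-C}$.

Let $t_1,t_2,\dots$ be the later arrival times. Require the first $m_2$ of these shoppers to have first stop $y$, and require $t_{m+1}-t_m\in[D_m,2D_m]$ for $m<m_2$. This has probability at least

$$e^{-Cm_2}\prod_{m<m_2}\frac{D_m}{\Delta}\ge\exp\Big(-\frac{2\lambda^3}{3\beta^2}-O(\lambda^2\log\lambda)\Big). \tag{16}$$

By (6), Theorem 11 and monotonicity,

$$f(t)\le Cm^{C_3}e^{-\beta\sqrt{m/2}}\qquad\text{for } t_m+m^{C_3}\le t\le t_{m_2}.$$

By the choice of $D_m$, the integral of $f$ up to $t_{m_2}$ is at most $Cm_2$.

For $C_5$ large, $D_{m_2-1}=\Delta>Cm_2^3$. So (13), with $m\ge m_2-1$, covers all later times. Averaged over the later gaps, the remaining integral is at most

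$$C\sum_{m\ge m_2-1}(\Delta+m^2)e^{-c\sqrt m}\le C.$$

By (12) and Jensen's inequality, $Q$ stays locked for ever with conditional probability at least $e^{-C\lambda^2}$. Together with (16), this proves Theorem 3. □

## 6. Shopping rate under a capacity limit

A store at capacity receives no newcomers, so (13) is unavailable. We must show that the shoppers already present can supply the initial crowd.

**Proof of Theorem 4.** Constants in this proof may depend on $\Delta$, except those multiplying $\sqrt N$.

An arrival raises $X^2$ by at most $CN^2$. It therefore multiplies $Y=\exp(\theta\max(X,N^3))$ by at most $e^{C/N}$. Between arrivals, (5) gives $\mathcal LY\le-cY+e^{CN^3}$. So for large $N$ we have $\sup_t\mathbb EY_t\le e^{CN^3}$, and hence

$$\mathbb P(X_t>CN^3)\le e^{-N}\quad\text{for all } t. \tag{17}$$

By Theorem 10, every interval of length $e^{C\sqrt N}$ contains a departure with probability at least $c$. This is the lower bound.

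For the upper bound, put $j=\lceil\log^3N\rceil$. Call a state *roomy* if it has at most $N-j$ shoppers. Call it *crowded* if at least $j$ shoppers in $H$ have $\rho\le j^8$. Start from any state with $X\le CN^3$.

*Step 1: with probability at least $1/2$, the store is roomy or crowded within time $N^4$.* Assume it is not initially roomy. Mark all occupied sites of $H$ and all sites of $H$ with $\rho\le j^2$. There are between $N/2$ and $N+Cj^4$ markers. With probability tending to one, the following three events hold.

i) All sites of $H$ with $\rho\le j$ are marked throughout $[j^{13},N^4]$. To see this, place a second set of markers on the sites with $\rho\le j^2$, treating the first markers as their shoppers, and apply (11) and Theorem 8.

ii) There are at most $j^{14}$ arrivals and steps out of $Q$ before time $j^{13}$.

iii) All sites of $H$ with $\rho\le j^8$ are marked at time $N^4$, by Theorem 8.

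Suppose these hold and the store is never roomy or crowded up to time $N^4$. Then every shopper entering $H$ does so at a site with $\rho\le j$. By i), ii) and (11), there are never more than $j^{14}$ unmarked shoppers in $H$. The number of marked vacancies is therefore at most

$$(N+Cj^4)-(N-j-|Q|)+j^{14}\le2j^{14}.$$

The region in iii) has at least $j^{16}$ sites, so the final state is crowded. This is a contradiction.

*Step 2: a roomy store becomes crowded with probability at least $e^{-Cj^2}$.* Forbid moves touching $z_1,\dots,z_j$ until $j$ more shoppers have arrived, which takes time at most $Cj$ with probability at least $1/2$. They are all admitted, and these sites are then occupied.

*Step 3: a crowded store becomes locked with probability at least $\exp(-j^C)$, keeping at least $j/2$ hall shoppers within distance $j^8$.* We steer all moves within distance $2j^8$ of $R$. Whenever $Q$ has a vacancy, a hall shopper of least $h$ can walk inward and enter it, using $O(j^8)$ moves.

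Assume $Q$ is not already locked. If it is empty, bring in one shopper in this way. Now $Q$ is open or has a finished shopper on the exit. Between two arrivals, boundedly many moves make everyone in $Q\cup\{z_1\}$ finish and leave. The next arrival is admitted at $z_1$. Walk her to the exit with no purchase, and fill the rest of $Q$ from the hall.

*Step 4: the lock then lasts for time $T=e^{c\sqrt N}$ with probability at least $\exp(-j^C)$.* Step rates are bounded, so up to an event of probability $e^{-N}$ all shoppers have $\rho\le N^5$ at the end of Step 3. Restart the clock there.

Theorem 8, applied to markers on $\lceil j/2\rceil$ nearby shoppers, gives $f(t)\le Ce^{-c\sqrt j}$ for $t\ge j^C$. Under $\mathbb P'$, at time $N^2$ the store is at capacity and $X\le N^6$, except with probability $e^{-N}$. Marking all hall shoppers at that time gives $f(t)\le Ce^{-c\sqrt N}$ for $t\ge CN^6$. Here $f$ is also averaged over the arrival times, which preserves (12). Since $N^6e^{-c\sqrt j}\to0$, we obtain $\int_0^Tf\le j^C$ if the constant in $T$ is small. The claim follows from (12).

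Now divide time into blocks of length $T$. In each block, start these four steps at the first integer time with $X\le CN^3$, and do so again after each failure. A success keeps $Q$ locked for the rest of the block. The expected number of trials is at most $\exp(j^C)$, and each contributes at most $CN^4$ purchases on average. By (17), unit intervals that start with a larger $X$ contribute at most $CTe^{-N}$ purchases on average.

The long-run rate is therefore at most $CN^4\exp(j^C)/T+Ce^{-N}\le e^{-c\sqrt N}$. □

## 7. Conclusions

For the lattice stores considered here, steady shopping without a capacity limit is a metastable state. It ends at every intake rate, although no finite group of shoppers is deadlocked. The expectation in [15] that behavioural refinements can only delay freezing holds in a precise sense: within (A1) and (A2), they change only the constant in the exponent of the number of purchases.

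The manager's instruments matter more. Even spacing of entrances raises that exponent from order $\log^3\Delta$ to order $\Delta$, at the same average intake. A capacity limit keeps the long-run shopping rate positive, but a very generous limit makes it tiny. Under the floor-field rule, more determined shoppers freeze the store after fewer busy periods, in the spirit of the "faster is slower" effect of Helbing, Farkas and Vicsek [9].

These theorems do not cover the continuous simulation of [15], and they do not conflict with its deterministic analysis. Our frozen state has a completely full sales area, and our asymptotics keep the layout fixed, so we give no numerical prediction for a particular store. It remains open whether the constant of Theorem 3 also bounds $\log\mathcal N/\log^3\Delta$ from above, and what happens when the layout grows with $\Delta$.
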